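\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[ruled,linesnumbered,noend,vlined]{algorithm2e}
\usepackage[a4paper,margin=1.3in]{geometry}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\head}[1]{\vspace{1mm}\noindent\textbf{#1}}
\DeclareMathOperator{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title[Multilevel Optimization: Worst-Case Complexity]{Multilevel Optimization: Worst-Case Complexity under the Coarse Correction Condition}
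\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study multilevel optimization of smooth, strongly convex functions in which a coarse correction replaces the gradient step whenever the restricted gradient retains a fraction $\kappa$ of the gradient norm. We assume prolongations with orthonormal columns, exact line search, one iteration on each intermediate level and an exact solve on the coarsest. Let $Q_f$ and $Q_g$ be the condition numbers of the finest and the coarsest objective, with $Q_f$ above an absolute constant, and let $B=Q_f\log(1+1/(Q_f\kappa^2))$. With $J$ coarse levels, the worst-case number of iterations per digit of accuracy is $Q_fQ_g\,\Theta(B)^J$. For two levels this is sharp up to absolute constants and corrects a bound of Vanmaele, Elshiaty and Petra. For many levels it shows that recursion can cause an exponential slowdown. When $\kappa$ is small enough, such a slowdown already occurs on an explicit weighted least squares problem with any prescribed condition number greater than one.
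\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

This paper concerns the number of iterations that a multilevel method needs for
\begin{equation}\label{eq:problem}
\min_{y\in\R^n}f(y),\qquad f\in\mathcal S^{2,1}_{m_f,M_f}(\R^n),
\end{equation}
where $\mathcal S^{2,1}_{m,M}$ consists of the $C^2$ functions with $mI\preceq\nabla^2f\preceq MI$, $m>0$.

In the method of Nash \cite{nash}, search directions come from a \emph{geometric} coarse model, which is a coarse discretization $g$ of $f$ with a linear correction. Vanmaele, Elshiaty and Petra \cite{vep} analyze the version in which the \emph{coarse correction condition} $\|R\nabla f(y)\|\ge\kappa\|\nabla f(y)\|$ decides, at each iterate, between this model and a fine-grid step. For two levels they state a linear rate with an explicit constant. They compare it with the rate of the \emph{algebraic} model of \cite{hkp}, which uses the restricted Hessian of $f$. In their experiments they apply the algorithm recursively, with one iteration on each coarse level.

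We ask how far this constant can be improved, which of the two models has the better worst case, and what remains of the rate under recursion. An estimate for a single step does not settle these questions. A poor coarse step requires the restricted gradient to be close to its threshold, and coarse steps tend to push it below the threshold. One has to determine how often such steps can recur.

\head{Related work.}
The coarse correction condition is used in the recursive trust-region method of \cite{gst}, in the line search method of \cite{wg}, and in many later methods, for example \cite{cgrv,ep}. These papers prove upper bounds. The results closest to ours are the two-level bounds in \cite[Lemma 3.4]{vep} and \cite[Lemma 3.1]{hkp}, both of which lead to iteration counts proportional to $\kappa^{-2}$. Recent work extends the geometric model to manifolds \cite{riem} and proves $O(k^{-2})$ rates for a nonrecursive regularized Newton variant \cite{tv}. We are not aware of published lower bounds that describe the dependence of the linear rate on $\kappa$ or on the number of levels. The tight analysis of inexact gradient directions in \cite{dgt} does not give one, since it allows any direction within a prescribed angle at each step. Here the directions are dictated by fixed subspaces and a fixed coarse objective.

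Our lower bound uses several known ideas. Its innermost component is the classical zigzag of steepest descent \cite{akaike}. We prescribe the iterates first and construct the function afterwards, as in \cite{cgt}. The interpolation step is a smooth variant of \cite{thg}, proved by smoothing a maximum of affine functions as in \cite{gn}. Nesting reflected copies of a path recalls the construction of Klee and Minty \cite{km}.

\head{Contribution and organization.}
Section \ref{sec:ml} states the algorithm. It uses prolongations with orthonormal columns, gradient steps as fine corrections, exact line search and an exact coarsest solve, and it has no compulsory smoothing step. Section \ref{sec:rate} gives upper and lower bounds that agree up to an absolute constant factor per level, provided $Q_f$ exceeds an absolute constant. For two levels, the factor $\kappa^{-2}$ is necessary when $Q_f\kappa^2\ge1$, whereas for smaller $\kappa$ the dependence is logarithmic. The worst cases of the algebraic and the geometric model differ by a factor of order $Q_f/Q_g$. Section \ref{sec:example} gives a diagonal quadratic on a pixel grid for which, at small $\kappa$, the iteration count grows exponentially with the number of levels. The longer proofs are in the Appendix.

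\head{Basic notation.}
Norms and inner products are Euclidean, and $\|v\|_H^2=\la v,Hv\ra$. We write $f_*=\min f$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants. We set
\begin{equation}\label{eq:B}
B(Q,\kappa)=Q\log\Big(1+\frac1{Q\kappa^2}\Big)=\int_0^1\frac{ds}{\kappa^2+s/Q}.
\end{equation}
For $Q\ge1$ and $\kappa\in(0,1)$ we have $\frac12\le B(Q,\kappa)\le\kappa^{-2}$. If $Q\kappa^2\ge1$, then also $B(Q,\kappa)\ge\frac12\kappa^{-2}$.

\section{Multilevel Optimization}
\label{sec:ml}

\head{Hierarchy.}
The levels are numbered from $0$ (finest) to $J\ge1$ (coarsest). Level $\ell\ge1$ carries an objective $g_\ell$, and we write $g=g_J$.

\begin{assumption}\label{asu:transfer}
Each prolongation $P_\ell$, from level $\ell$ to level $\ell-1$, has orthonormal columns, and the restriction is $R_\ell=P_\ell^\top$.
\end{assumption}

Normalized piecewise constant interpolation is an example. We may then identify level $\ell$ with the range $V_\ell$ of $P_1\cdots P_\ell$, so that
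\[
\R^n=V_0\supset V_1\supset\dots\supset V_J.
\]
Prolongation becomes inclusion, and restriction to level $\ell$ becomes the orthogonal projection $\Pi_\ell$ onto $V_\ell$.

\begin{assumption}\label{asu:convex}
The function $f$ satisfies \eqref{eq:problem} with $M_f/m_f\le Q_f$. Each $g_\ell$ is $C^2$ and strongly convex on $V_\ell$, and $g\in\mathcal S^{2,1}_{m_g,M_g}(V_J)$ with $M_g/m_g\le Q_g$.
\end{assumption}

\head{Coarse model and coarse correction condition.}
Let $\psi$ be the current model on level $\ell<J$, let $x\in V_\ell$ and put $\bar x=\Pi_{\ell+1}x$. The geometric coarse model is
\begin{equation}\label{eq:model}
\bar\psi(z)=g_{\ell+1}(z)+\la\Pi_{\ell+1}\nabla\psi(x)-\nabla g_{\ell+1}(\bar x),\,z-\bar x\ra,\qquad z\in V_{\ell+1}.
\end{equation}
Given $\kappa\in(0,1)$ and $\epsilon\ge0$, it is used if
\begin{equation}\label{eq:gate}
\|\Pi_{\ell+1}\nabla\psi(x)\|\ge\kappa\|\nabla\psi(x)\|\quad\text{and}\quad\|\Pi_{\ell+1}\nabla\psi(x)\|>\epsilon .
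\end{equation}
The iteration is $y_{k+1}=\textsc{Step}(0,f,y_k)$, and it stops if $\nabla f(y_k)=0$. For $J=1$ this is \cite[Algorithm 1]{vep} with gradient steps, exact line search and the exact coarse solve of \cite[Assumption 3.3]{vep}.

\begin{algorithm}[h]
\DontPrintSemicolon
\lIf{$\ell=J$}{\Return $\argmin\psi$}
\eIf{condition \eqref{eq:gate} holds}{
Form $\bar\psi$ by \eqref{eq:model} and set $d=\textsc{Step}(\ell+1,\bar\psi,\bar x)-\bar x$.\;
}{
Set $d=-\nabla\psi(x)$.\;
}
\Return $x+\alpha d$, where $\alpha>0$ minimizes $\psi(x+\alpha d)$.\;
\caption{One iteration $\textsc{Step}(\ell,\psi,x)$ on level $\ell$}\label{alg}
\end{algorithm}

\head{Search direction.}
For $p\neq0$, let $\ell(p)$ be the smallest $\ell<J$ for which $\|\Pi_{\ell+1}p\|<\kappa\|\Pi_\ell p\|$ or $\|\Pi_{\ell+1}p\|\le\epsilon$. Put $\ell(p)=J$ if there is none. We say that the step from $y$ is \emph{on level} $\ell(\nabla f(y))$.

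\begin{lemma}\label{lem:direction}
Let $p=\nabla f(y_k)\ne0$ and $\ell=\ell(p)$. Then $y_{k+1}$ minimizes $f$ on the ray $y_k+\R_+d$. Here $d=-\Pi_\ell p$ if $\ell<J$. If $\ell=J$, then $d\in V_J$ solves
\begin{equation}\label{eq:coarsest}
\nabla g(\Pi_Jy_k+d)-\nabla g(\Pi_Jy_k)=-\Pi_Jp .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:model}, the call on level $j$ starts at $\Pi_jy_k$ with model gradient $\Pi_jp$. The recursion therefore stops on level $\ell$ and produces the direction $d$. By strong convexity of $g$ in the case $\ell=J$, and directly otherwise, $\la\Pi_jp,d\ra=\la p,d\ra<0$ for all $j\le\ell$. Hence each line search only multiplies $d$ by a positive number.
\end{proof}

\head{Worst-case complexity.}
Fix $J,\kappa,\epsilon,Q_f,Q_g$ and an accuracy $\eta\in(0,\frac12]$. Let $N$ be the supremum of
\[
\min\{k:\ f(y_k)-f_*\le\eta\,(f(y_0)-f_*)\}
\]
over all dimensions, all starting points, and all hierarchies and objectives that satisfy Assumptions \ref{asu:transfer} and \ref{asu:convex}. Every iteration evaluates $\nabla f$ on the finest level, whichever level the step is on.

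\section{Rate of Convergence}
\label{sec:rate}

Assumptions \ref{asu:transfer} and \ref{asu:convex} hold throughout this section. Unless a statement restricts them, $J\ge1$, $\kappa\in(0,1)$, $\epsilon\ge0$, $Q_f,Q_g\ge1$ and $\eta\in(0,\frac12]$ are arbitrary.

\head{Sufficient decrease.}
A standard angle estimate gives the decrease in one step.

\begin{lemma}\label{lem:decrease}
A step on level $\ell$ satisfies
\[
f(y_k)-f(y_{k+1})\ge\frac{\|\Pi_\ell\nabla f(y_k)\|^2}{2M_f}\cdot
\begin{cases}1,&\ell<J,\\[1mm] 4Q_g/(1+Q_g)^2,&\ell=J.\end{cases}
\]
\end{lemma}

\begin{remark}\label{rem:constant}
For $J=1$ and $\|P\|=\|R\|=1$, the arXiv version of \cite[Lemma 3.4]{vep} asserts a decrease of at least
$\rho_1\beta\kappa^2m_g^3\|\nabla f(y_k)\|^2/(M_fM_g^2)$,
where $\rho_1$ and $\beta$ are the Armijo parameters. This constant needs a correction. Take
\[
f(y)=\tfrac12\|y\|^2\ \text{ on }\R^3,\qquad V_1=\R^2\times\{0\},\qquad g(x)=\tfrac12(Q^3x_1^2+Q^2x_2^2),
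\]
and $y_k=(1,Q^{-1/2},0)$, with $\epsilon<1$. Then $m_g^3=M_g^2$, so the asserted decrease is at least $\rho_1\beta\kappa^2$ for every $Q\ge1$. The coarse direction is parallel to $(Q^{-1},Q^{-1/2},0)$, and no step size decreases $f$ by more than $2/(1+Q)$. This value gives equality in Lemma \ref{lem:decrease}. In the proof in \cite{vep}, the factor $m_g/(2M_g^2)$ should be squared. Their conclusion that convergence is linear is unaffected.
\end{remark}

\head{Upper bound.}
Lemma \ref{lem:decrease} loses a factor $\kappa^2$ on each level. When $\kappa$ is small, an amortized count shows that this loss cannot occur at every step.

\begin{theorem}[Upper bound]\label{thm:upper}
With $B=B(Q_f,\kappa)$,
\[
N\le\min\Big\{2Q_fQ_g\,\kappa^{-2J}\log\tfrac1\eta,\ \ Q_g\,(1+3B)^J\big(1+Q_f\log\tfrac1\eta\big)\Big\}.
\]
\end{theorem}

\head{Lower bound.}
The next theorem is our main result.

\begin{theorem}[Lower bound]\label{thm:lower}
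There are absolute constants $Q_0$ and $c_0\in(0,1)$ with the following property. If $Q_f\ge Q_0$ and $J=r_1+\dots+r_\nu$ with positive integers $r_i$, then
\[
N\ge c_0\,Q_fQ_g\log\tfrac1\eta\ \prod_{i=1}^\nu c_0\,B(Q_f,\kappa^{r_i}).
\]
Instances that need this many iterations, with $f\in C^\infty$ and $g$ quadratic, exist on every hierarchy with $\dim V_J\ge2$ and sufficiently large differences $\dim V_\ell-\dim V_{\ell+1}$. The intermediate objectives may be chosen arbitrarily.
\end{theorem}

In the construction, the iterates zigzag along a valley in a coarse space until the restricted gradient falls just below its threshold. One step on a finer level then reverses the slope of the valley, and the iterates travel back. The finer steps themselves zigzag along another valley, so the construction can be repeated and the step counts multiply. A group of $r$ consecutive levels can imitate a single level with threshold $\kappa^r$. This accounts for the partition of $J$.

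\begin{corollary}[Worst-case complexity]\label{cor:match}
There are absolute constants $c,C>0$ such that, for $Q_f\ge Q_0$ and $B=B(Q_f,\kappa)$,
\begin{equation}\label{eq:match}
(cB)^J\le\frac{N}{Q_fQ_g\log(1/\eta)}\le(CB)^J .
\end{equation}
If moreover $Q_f\kappa^2\ge1$, then
\begin{equation}\label{eq:match2}
c\,\kappa^{-2J(1-C/\log Q_f)}\le\frac{N}{Q_fQ_g\log(1/\eta)}\le2\,\kappa^{-2J}.
\end{equation}
\end{corollary}

By \eqref{eq:match2}, no threshold $\kappa\in(0,1)$ avoids exponential growth in $J$ once $Q_f$ exceeds a constant that depends only on $\kappa$. If in addition $Q_f\ge\kappa^{-2\theta J}$ for some $\theta>0$, then the two sides of \eqref{eq:match2} agree up to a factor that depends only on $\theta$.

\head{Geometric and algebraic coarse models.}
Assumption \ref{asu:convex}, like the hypotheses of \cite{vep}, does not relate $g_\ell$ to $f$. Part (a) below shows that even exact agreement of the objectives on the coarse spaces does not remove the lower bound. Part (b) treats the algebraic model of \cite{hkp}. There $J=1$, and $g$ is replaced at each iterate by a quadratic with Hessian $\Pi_1\nabla^2f(y_k)|_{V_1}$. We denote its worst-case complexity by $N_{\rm alg}$, and we impose no bound on the Lipschitz constant of $\nabla^2f$.

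\begin{theorem}\label{thm:models}
Let $Q_f\ge Q_0$.
\begin{enumerate}
\item[(a)] If $Q_g\le Q_f/4$, then the bound of Theorem \ref{thm:lower} also holds for the worst case over instances with $g_\ell=f|_{V_\ell}$ for all $\ell\ge1$.
\item[(b)] For $J=1$,
\[
N\asymp Q_f^2Q_g\log\Big(1+\frac1{Q_f\kappa^2}\Big)\log\frac1\eta,\qquad
N_{\rm alg}\asymp Q_f^3\log\Big(1+\frac1{Q_f\kappa^2}\Big)\log\frac1\eta .
\]
\end{enumerate}
\end{theorem}

Thus $N_{\rm alg}/N\asymp Q_f/Q_g$. This quantifies the benefit of a well-conditioned coarse objective suggested in \cite{vep}.

\begin{remark}\label{rem:armijo}
For $J=1$, Theorem \ref{thm:lower} also holds for Armijo backtracking with initial step $1$ and $\rho_1\le\frac14$; we check this after its proof. It also holds, with exact line search, if a fine correction on a level $0<\ell<J$ consists of several gradient steps, such as the $2^\ell$ steps used in \cite{vep}. Indeed, for $g_\ell=\frac12\|\cdot\|^2$ the first gradient step already minimizes the model.
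\end{remark}

\begin{remark}\label{rem:remedy}
By Lemma \ref{lem:decrease}, two simple changes remove the dependence on $J$. One may compare every restricted gradient with the finest gradient, as in \cite{tv}, which gives $O(Q_fQ_g\kappa^{-2}\log\frac1\eta)$ iterations. One may also follow each coarse correction by a gradient step on the finest level, as in \cite{ep}, which gives $O(Q_f\log\frac1\eta)$. By Theorem \ref{thm:lower}, neither bound holds for Algorithm \ref{alg} itself.
\end{remark}

\section{An Explicit Example}
\label{sec:example}

The functions in Theorem \ref{thm:lower} are obtained by interpolation, and $Q_0$ is large. For small $\kappa$, exponential growth also occurs on a very simple quadratic.

\head{Data setup.}
Consider images with $n=2^J\times2^J$ pixels, $J\ge2$. Let $V_\ell$ consist of the images that are constant on aligned blocks of size $2^\ell\times2^\ell$. Let $S_\ell$ be the top left block of this size, and put $A_0=S_0$ and $A_\ell=S_\ell\setminus S_{\ell-1}$. Fix $Q>1$. Give the pixels of $A_\ell$ the weight $w_i=1$ if $\ell$ is even and $w_i=Q$ if $\ell$ is odd. We take
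\begin{equation}\label{eq:example}
f(y)=\frac12\sum_{i=1}^nw_iy_i^2,\qquad g_\ell=f|_{V_\ell},\qquad y_0=\mathbf 1_{S_0}.
\end{equation}
The geometric and algebraic models coincide, and every level has condition number at most $Q$.

\begin{theorem}\label{thm:example}
For every $Q>1$ there are $\kappa_Q,c_Q\in(0,1)$ such that, for all $J\ge2$, $\kappa\le\kappa_Q$ and $\epsilon=0$, Algorithm \ref{alg} applied to \eqref{eq:example} satisfies
\[
f(y_k)\ge c_Q^{\,1+k/T}f(y_0)\quad\text{for all }k\ge0,\qquad T=\Big(c_Q\log\frac1\kappa\Big)^{J-2}.
\]
\end{theorem}

\head{Comparison with gradient descent.}
On this problem, each step of gradient descent with exact line search multiplies $f$ by at most $(Q-1)^2/(Q+1)^2$, for every $n$. In contrast, given any exponent $a>0$, a sufficiently small $\kappa$ independent of $n$ yields $T\ge(n/16)^a$. For $\epsilon>0$, any finite part of the trajectory is reproduced, up to scaling, by starting from a large multiple of $y_0$.

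\section{Conclusion}
\label{sec:conclusion}

For prolongations with orthonormal columns, exact line search and $Q_f\ge Q_0$, we determined the worst-case complexity of the two-level method of \cite{vep} with gradient steps up to absolute constants. For its recursive version, we determined it up to an absolute constant per level. The complexity is linear in the coarsest condition number and can be exponential in the number of levels. Better guarantees therefore require more structure in the problem or a change such as those in Remark \ref{rem:remedy}. We have not treated box constraints, bilinear prolongation, quasi-Newton fine corrections or the tomography objectives of \cite{vep}.

\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{theorem}{0}
\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{lem:decrease}}
Let $p=\nabla f(y_k)$. Exact line search along a descent direction $d$ decreases $f$ by at least $\la p,d\ra^2/(2M_f\|d\|^2)$. This settles the case $\ell<J$. For $\ell=J$ we use \cite[Theorem 2.1.12]{nesterov}: the vector $\Delta=\nabla g(x+d)-\nabla g(x)$ satisfies
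\[
\la\Delta,d\ra\ge\frac{m_gM_g\|d\|^2+\|\Delta\|^2}{m_g+M_g}\ge\frac{2\sqrt{m_gM_g}}{m_g+M_g}\|\Delta\|\,\|d\| .
\]
By \eqref{eq:coarsest}, $\Delta=-\Pi_Jp$. The claim follows since $4Q/(1+Q)^2$ decreases for $Q\ge1$.\qed

\subsection*{Proof of Theorem \ref{thm:upper}}
A step on level $\ell$ with gradient $p$ has $\|\Pi_\ell p\|^2\ge\kappa^{2J}\|p\|^2\ge2m_f\kappa^{2J}(f(y_k)-f_*)$. Since $4Q_g/(1+Q_g)^2\ge1/Q_g$, each step multiplies $f-f_*$ by at most $1-\kappa^{2J}/(Q_fQ_g)$. This gives the first bound.

For the second, write $q=Q_f$ and $F_k=f(y_k)$. Consider the first $K$ steps, where $F_K-f_*>\eta(F_0-f_*)$. Let $\ell_k$ be the level of step $k$, and let $K_\ell$ be the number of these steps that are on level $\ell$. For $t\in(F_{k+1},F_k]$ and $\ell\le\ell_k$, define
\[
\delta_\ell(t)=t-\min_{y_k+V_\ell}f,\qquad u_\ell(t)=\max_{0\le j\le\ell}\kappa^{2(\ell-j)}\,\frac{\delta_j(t)}q .
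\]
Thus $u_{\ell+1}=\max\{\kappa^2u_\ell,\delta_{\ell+1}/q\}$. Put
\[
T_\ell=\bigcup_{k<K:\ \ell_k\ge\ell}(F_{k+1},F_k],\qquad\tau_\ell=\int_{T_\ell}\frac{dt}{u_\ell(t)} .
\]
Since $u_0(t)=(t-f_*)/q$, we have $\tau_0\le q\log(1/\eta)$.

\emph{Each step contributes to an integral.}
Strong convexity on $y_k+V_j$ gives $\|\Pi_jp\|^2\ge2m_f\delta_j(F_k)$. Condition \eqref{eq:gate} gives $\|\Pi_{\ell_k}p\|\ge\kappa^{\ell_k-j}\|\Pi_jp\|$ for $j\le\ell_k$. Hence $\|\Pi_{\ell_k}p\|^2/(2M_f)\ge u_{\ell_k}(F_k)$. The function $u_{\ell_k}$ increases on $(F_{k+1},F_k]$. By Lemma \ref{lem:decrease}, this interval therefore contributes at least $1$ to $\tau_{\ell_k}$ if $\ell_k<J$, and at least $1/Q_g$ if $\ell_k=J$. Consequently
\begin{equation}\label{eq:clock}
K_\ell+\int_{T_{\ell+1}}\frac{dt}{u_\ell(t)}\le\tau_\ell\quad(\ell<J),\qquad K_J\le Q_g\tau_J .
\end{equation}

\emph{Comparison of consecutive levels.}
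Let $I=(t_-,t_+]$ be a connected component of $T_{\ell+1}$. The corresponding iterates lie in one coset of $V_{\ell+1}$. So $\delta_j(t)-t$ is constant on $I$ for each $j\le\ell+1$. In particular $u_\ell$ is $1$-Lipschitz on $I$, and $\delta_{\ell+1}(t)\ge t-t_-$. Put
\[
s(t)=\int_{t_-}^t\frac{dt'}{u_\ell(t')},\qquad x(t)=\frac{t-t_-}{u_\ell(t)} .
\]
If $x(t)\le\frac12$, then $u_\ell\ge u_\ell(t)/2$ on $(t_-,t]$, and so $s(t)\le2x(t)$. Hence $x\ge\frac12\min\{s,1\}$ on all of $I$, and
\[
\frac{u_{\ell+1}}{u_\ell}\ge\max\Big\{\kappa^2,\frac xq\Big\}\ge\frac13\Big(\kappa^2+\frac{\min\{s,1\}}q\Big).
\]
We change variables from $t$ to $s$. By \eqref{eq:B}, which also gives $(\kappa^2+1/q)^{-1}\le B$,
\[
\int_I\frac{dt}{u_{\ell+1}}\le3\int_0^{s(t_+)}\frac{ds}{\kappa^2+\min\{s,1\}/q}\le3B\Big(1+\int_I\frac{dt}{u_\ell}\Big).
\]

\emph{Summation.}
The set $T_{\ell+1}$ has at most $1+K_0+\dots+K_\ell$ components. Let $\Sigma_\ell=1+K_0+\dots+K_{\ell-1}+\tau_\ell$. Summing over the components and using \eqref{eq:clock}, we get $\tau_{\ell+1}\le3B\Sigma_\ell$. As $K_\ell\le\tau_\ell$, it follows that $\Sigma_{\ell+1}\le(1+3B)\Sigma_\ell$. Therefore
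\[
K+1\le Q_g\Sigma_J\le Q_g(1+3B)^J\big(1+q\log\tfrac1\eta\big).
\]
This holds for every $K$ at which accuracy $\eta$ has not been reached, which proves the second bound.\qed

\subsection*{Proof of Theorem \ref{thm:lower}}
We make no attempt to optimize constants, and fix
\[
L=36,\qquad Q_0=160L^2,\qquad c_0=\frac1{80L^2},\qquad\mu=\frac{8L^2}{Q_f}\le\frac1{20},\qquad\lambda=1-\mu .
\]
We repeatedly use $1-t\ge e^{-2t}$ for $0\le t\le\frac12$.

A finite family of triples $(x_k,p_k,\phi_k)\in\R^n\times\R^n\times\R$ is \emph{admissible} if, for all $k,l$,
\begin{equation}\label{eq:admissible}
D_{kl}:=\phi_k-\phi_l-\la p_l,x_k-x_l\ra\ge\frac1L\|p_k-p_l\|^2+\frac\mu L\|x_k-x_l\|^2 .
\end{equation}

\begin{lemma}[Interpolation]\label{lem:interp}
For an admissible family with distinct points $x_k$, there is $f\in C^\infty(\R^n)$ with $\frac\mu LI\preceq\nabla^2f\preceq2LI$, $f(x_k)=\phi_k$ and $\nabla f(x_k)=p_k$.
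\end{lemma}

\begin{proof}
Let $m=\mu/L$, $\tilde p_k=p_k-mx_k$ and $\tilde\phi_k=\phi_k-\frac m2\|x_k\|^2$. Define
\[
a_l(z)=\tilde\phi_l+\la\tilde p_l,z-x_l\ra+\frac{\|\tilde p_l\|^2}{2L},\qquad
h(x)=\min_z\Big\{\max_la_l(z)+\frac L2\|x-z\|^2\Big\}.
\]
As a Moreau envelope, $h$ is convex with $L$-Lipschitz gradient. At $z_k=x_k-\tilde p_k/L$ and for $l\ne k$, \eqref{eq:admissible} gives
\begin{align*}
a_k(z_k)-a_l(z_k)&=D_{kl}-\frac m2\|x_k-x_l\|^2-\frac1{2L}\|\tilde p_k-\tilde p_l\|^2\\
&\ge\Big(\frac m2-\frac{m^2}L\Big)\|x_k-x_l\|^2>0 .
\end{align*}
For $x$ near $x_k$ the minimum is thus attained at $z=x-\tilde p_k/L$, and $h(x)=\tilde\phi_k+\la\tilde p_k,x-x_k\ra$. Convolution with a nonnegative even mollifier of small support preserves convexity, the Lipschitz bound and this affine formula near each $x_k$. Adding $\frac m2\|x\|^2$ gives $f$.
\end{proof}

In an orthonormal basis of $V_J$, let $G=\diag(Q_g,1,\dots,1)$ and $g(x)=\frac12\la x,Gx\ra$. Take $\epsilon=0$ for now. The direction in Lemma \ref{lem:direction} is then a function of the gradient alone:
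\[
d(p)=-\Pi_{\ell(p)}p\quad\text{if }\ell(p)<J,\qquad d(p)=-G^{-1}\Pi_Jp\quad\text{if }\ell(p)=J.
\]
We have $d(\sigma p)=\sigma d(p)$ for all real $\sigma\ne0$, and $\ell(p)\ge\ell$ for $0\neq p\in V_\ell$.

A \emph{run of length $K$ in $V_\ell$} is an admissible sequence $(x_k,p_k,\phi_k)_{k=0}^{K-1}$ with $x_k,p_k\in V_\ell$ and $p_k\ne0$ such that
\begin{equation}\label{eq:run}
x_{k+1}=x_k+d(p_k),\qquad\la p_{k+1},d(p_k)\ra=0\qquad(k<K-1).
\end{equation}
The values in a run decrease strictly, because $\phi_k-\phi_{k+1}=D_{k,k+1}>0$. By \eqref{eq:admissible}, equal points would have equal values, so the points are distinct. If $f$ interpolates a run and $y_0=x_0$, then Lemma \ref{lem:direction} gives $y_k=x_k$.

Runs are preserved by translating the points within $V_\ell$, by adding a constant to the values, and by the scaling $(x,p,\phi)\mapsto(\sigma x,\sigma p,\sigma^2\phi)$ with $\sigma\ne0$. We write $*$ for the last index $K-1$. A run is \emph{normalized} if
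\[
x_*=0,\qquad\phi_*=0,\qquad\|p_*\|<1,\qquad\|p_k\|\ge1\quad(k<K-1).
\]
The \emph{size} of a normalized run is the largest of the numbers $\|p_k\|^2$ and $|\la p_l,x_k\ra|$. If the size is at most $E$, then \eqref{eq:admissible} for the pairs $(k,*)$ and $(*,k)$ yields
\begin{equation}\label{eq:size}
|\phi_k|\le E,\qquad\frac\mu L\|x_k\|^2\le E .
\end{equation}
A run whose last gradient is strictly the shortest can be normalized by shifting the points and values and then scaling with a factor $0<\sigma<1/\|p_*\|$. For integers $b\ge1$ we put $E(b)=4be^{4\mu b}$.

\begin{lemma}[Coarsest level]\label{lem:base}
Let $\theta=1-\mu/Q_g$. There are runs of every length in $V_J$ that satisfy $\phi_k=\theta^{2k}\phi_0>0$ and remain admissible when $(0,0,0)$ is added. The run of length $\lceil bQ_g\rceil$ can be normalized to have size at most $E(b)$.
\end{lemma}

\begin{proof}
In the first two coordinates of $V_J$, put
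\[
H=\diag(\mu,1+\theta),\qquad p_k=\theta^k\big(1,(-1)^kQ_g^{-1/2}\big),\qquad x_k=H^{-1}p_k,
\]
and $\phi_k=\frac12\|x_k\|_H^2$. These triples and $(0,0,0)$ come from the quadratic $\frac12\|x\|_H^2$. Since $\mu I\preceq H\preceq2I$,
\[
D_{kl}=\tfrac12\|x_k-x_l\|_H^2\ge\tfrac18\|p_k-p_l\|^2+\tfrac\mu4\|x_k-x_l\|^2 .
\]
Moreover $I-HG^{-1}=\diag(\theta,-\theta)$ and $\la p_{k+1},G^{-1}p_k\ra=0$, which is \eqref{eq:run}.

For the size, note that $\|p_k\|^2\le2$ and $|\la p_l,d(p_k)\ra|\le2/Q_g$. There are at most $bQ_g$ steps, so $|\la p_l,x_k-x_*\ra|\le2b$ and $\|p_*\|\ge e^{-2\mu b}$. The norms $\|p_k\|$ decrease strictly, and normalization gives size at most $2be^{4\mu b}$.
\end{proof}

\begin{lemma}[Nesting]\label{lem:nest}
Suppose that $V_\ell$ contains a normalized run of length $K$ and size at most $E$, where $E\ge1$. Let $1\le r\le\ell$ satisfy $\kappa^{2r}E\le1/500$. Let $b\ge1$, and assume $\dim V_j-\dim V_{j+1}\ge b+2$ for $\ell-r\le j<\ell$. Then $V_{\ell-r}$ contains a run of length $bK$ with the following properties.
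\begin{enumerate}
\item[(i)] It remains admissible when $(0,0,0)$ is added. Its values are positive, and its value at index $iK$ is $\lambda^{2i}$ times its initial value.
\item[(ii)] It can be normalized to have size at most $E(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Merging $r$ conditions into one.}
Let $\chi^2=\kappa^{2r}/(1-\kappa^{2r})\le2\kappa^{2r}$. For $0\le j<r$, choose a linear isometry $U_j$ from $\R^{b+2}$ into $V_{\ell-r+j}\cap V_{\ell-r+j+1}^\perp$. Let $Z$ be the range of $\sum_j\kappa^jU_j$. Then $Z\subset V_{\ell-r}$, $Z\perp V_\ell$ and $\dim Z=b+2$. For $0\ne z\in Z$, $p\in V_\ell$ and $0\le j\le r$,
\[
\pi_j:=\|\Pi_{\ell-r+j}(z+p)\|^2=\frac{\kappa^{2j}-\kappa^{2r}}{1-\kappa^{2r}}\|z\|^2+\|p\|^2 .
\]
Hence $\pi_{j+1}-\kappa^2\pi_j=(1-\kappa^2)(\|p\|^2-\chi^2\|z\|^2)$ for every $j<r$, and so
\begin{equation}\label{eq:switch}
d(z+p)=\begin{cases}d(p),&\|p\|\ge\chi\|z\|,\\-(z+p),&\|p\|<\chi\|z\|.\end{cases}
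\end{equation}

\emph{The new sequence.}
Let $(x_k,p_k,\phi_k)$ be the given run. Define $s,a>0$ by
\[
s^2=\frac{\chi^2(1+\lambda+\lambda^2)}{1-\chi^2\la p_0,p_*\ra},\qquad a^2=\lambda+s^2\la p_0,p_*\ra .
\]
Since $|\la p_0,p_*\ra|\le E$, we have $0<s^2\le8\kappa^{2r}$. Thus $\zeta:=s^2E\le1/60$ and $|a^2-\lambda|\le\zeta$, so $a$ is well defined. Let $e,\omega_0,\dots,\omega_b$ be an orthonormal basis of $Z$. For $0\le i<b$, put
\begin{align*}
z_i&=\lambda^i\Big(\frac a\mu e+\omega_i\Big),&\gamma_i&=\lambda^i(ae+\omega_i-\lambda\omega_{i+1}),\\
h_i&=\frac{\lambda^{2i}}2\Big(\frac{a^2}\mu+1\Big),&\sigma_i&=s(-\lambda)^i .
\end{align*}
We have $\|\gamma_i\|=\lambda^i\|\gamma_0\|$ and $1\le\|\gamma_0\|^2\le3+\zeta$. The definitions of $s$ and $a$ give
\begin{equation}\label{eq:identities}
z_{i+1}=z_i-\gamma_i,\qquad\chi\|\gamma_i\|=|\sigma_i|,\qquad\la\gamma_i,\gamma_{i+1}\ra=-\sigma_i\sigma_{i+1}\la p_0,p_*\ra .
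\end{equation}
With $v=(p_*-\lambda x_0)/(1+\lambda)$, define
\[
\hat x_{ik}=z_i+\sigma_i(x_k+v),\qquad\hat p_{ik}=\gamma_i+\sigma_ip_k,\qquad\hat\phi_{ik}=h_i+\sigma_i^2\phi_k
\]
for $0\le i<b$ and $0\le k<K$, in lexicographic order.

\emph{Verification of \eqref{eq:run}.}
If $k<K-1$, then $\|p_k\|\ge1$. By \eqref{eq:switch} and \eqref{eq:identities}, $d(\hat p_{ik})=\sigma_id(p_k)\in V_\ell$, and \eqref{eq:run} is inherited from the given run. For the last index, $\|p_*\|<1$ gives $d(\hat p_{i*})=-\hat p_{i*}$. Since $x_*=0$ and $v-p_*=-\lambda(x_0+v)$, we get $\hat x_{i*}-\hat p_{i*}=\hat x_{i+1,0}$. The last identity in \eqref{eq:identities} gives $\la\hat p_{i+1,0},\hat p_{i*}\ra=0$.

\emph{Admissibility.}
For two triples with the same $i$, both sides of \eqref{eq:admissible} are those of the given run multiplied by $\sigma_i^2$. Now consider $(i,k)$ and $(j,l)$ with $i\ne j$, and put $\Lambda=\lambda^{2i}+\lambda^{2j}$. The left side of \eqref{eq:admissible} minus the right side splits into a part from $Z$ and a part from $V_\ell$. For the first part, direct computation gives
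\begin{align*}
h_i-h_j-\la\gamma_j,z_i-z_j\ra&=\frac{a^2}{2\mu}(\lambda^i-\lambda^j)^2+\frac\Lambda2+\lambda^{2i}\mathbf 1_{\{i=j+1\}},\\
\mu\|z_i-z_j\|^2&=\frac{a^2}\mu(\lambda^i-\lambda^j)^2+\mu\Lambda,
\end{align*}
and $\|\gamma_i-\gamma_j\|^2\le8\Lambda$. This part is therefore at least $(\frac12-\frac9L)\Lambda=\Lambda/4$.

For the second part, note that $v$ is a convex combination of $p_*$ and $-x_0$. With \eqref{eq:size}, this gives $|\la p_l,x_k+v\ra|\le2E$ and $\frac\mu L\|x_k+v\|^2\le4E$ for all $k,l$. Writing $w=\sigma_i(x_k+v)-\sigma_j(x_l+v)$, we obtain
\begin{align*}
|\sigma_i^2\phi_k-\sigma_j^2\phi_l|&\le\zeta\Lambda,&|\la\sigma_jp_l,w\ra|&\le3\zeta\Lambda,\\
\tfrac1L\|\sigma_ip_k-\sigma_jp_l\|^2&\le\zeta\Lambda,&\tfrac\mu L\|w\|^2&\le8\zeta\Lambda .
\end{align*}
The second part is thus at least $-13\zeta\Lambda>-\Lambda/4$, and \eqref{eq:admissible} holds.

The same computation applies with $\lambda^i$ or $\lambda^j$ replaced by $0$ and the indicator term omitted. This covers the added triple $(0,0,0)$, and comparison with that triple shows that all values are positive. Since $\hat\phi_{i0}=\lambda^{2i}\hat\phi_{00}$, (i) follows.

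\emph{Size.}
The number $\|\hat p_{ik}\|^2=\lambda^{2i}(\|\gamma_0\|^2+s^2\|p_k\|^2)$ is at most $4$. It is strictly smallest at the last index, where it is at least $\lambda^{2b}\ge e^{-4\mu b}$. Since $z_i-z_{b-1}=\gamma_i+\dots+\gamma_{b-2}$,
\[
|\la\hat p_{jl},\hat x_{ik}-\hat x_{b-1,*}\ra|\le4(b-1)+4\zeta\le4b .
\]
Normalization now gives (ii).
\end{proof}

We can now prove the theorem. For each part $r_i$, put
\[
\beta_i=\frac1{5\mu}\log\Big(1+\frac\mu{2000\,\kappa^{2r_i}}\Big),\qquad b_i=\lfloor\beta_i\rfloor .
\]
Since $\mu/2000\ge1/Q_f$, we have $\beta_i\ge2c_0B(Q_f,\kappa^{r_i})$. Discard the parts with $b_i=0$; their factors in the theorem are less than $1$. Renumber the others as $r_1,\dots,r_{\nu'}$. They satisfy $b_i\ge c_0B(Q_f,\kappa^{r_i})$. The inequality $te^{4t}\le e^{5t}-1$ at $t=\mu b_i$ shows that $\kappa^{2r_i}E(b_i)\le1/500$. Put
\[
X=\frac{\log(1/\eta)}{8\mu},\qquad\text{so that}\quad X>1\quad\text{and}\quad X\ge c_0Q_f\log\tfrac1\eta .
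\]

If $\nu'=0$, take the run of Lemma \ref{lem:base} up to the index $k=\lceil Q_gX\rceil<2Q_gX$. Its value there is $\theta^{2k}\phi_0\ge e^{-4\mu k/Q_g}\phi_0>\eta\phi_0$.

If $\nu'\ge1$, start from the normalized run of Lemma \ref{lem:base} with $b=b_1$. For $i=1,\dots,\nu'-1$, apply Lemma \ref{lem:nest} with $r=r_i$ and $b=b_{i+1}$, and normalize. This yields a run of length $K\ge Q_gb_1\cdots b_{\nu'}$ and size at most $E(b_{\nu'})$. Apply Lemma \ref{lem:nest} once more, with $r=r_{\nu'}$ and $b=\lceil X\rceil+1$, and do not normalize. At the index $k=\lceil X\rceil K$, the ratio of the value to the initial value is $\lambda^{2\lceil X\rceil}>e^{-8\mu X}=\eta$.

In both cases $k\ge XQ_g\prod_ib_i$, which is at least the asserted bound. Scale the run so that all of its finitely many nonzero restricted gradients have norm greater than $\epsilon$. The levels of its steps are then the same as for $\epsilon=0$. Add $(0,0,0)$ and apply Lemma \ref{lem:interp}. The resulting $f$ has its minimum $f_*=0$ at the origin, and its condition number is at most $2L^2/\mu=Q_f/4$. Algorithm \ref{alg} follows the run and has not reached accuracy $\eta$ after $k$ steps.\qed

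\subsection*{Proof of the Armijo claim in Remark \ref{rem:armijo}}
For $J=1$ the search direction is exactly $d(p)$, and every step of the run has step size $1$. A coarse step is a scaled copy of an exact step on a quadratic, so its decrease is $\frac12|\la p,d(p)\ra|$. For a fine step, $\lambda\ge0.95$ and $\zeta\le1/60$ give
\[
\hat\phi_{i*}-\hat\phi_{i+1,0}\ge\lambda^{2i}\Big(\frac{(\lambda-\zeta)(1+\lambda)}2-\zeta\Big)\ge\frac{3+2\zeta}4\lambda^{2i}\ge\frac14\|\hat p_{i*}\|^2 .
\]
Backtracking with $\rho_1\le\frac14$ therefore accepts every initial step.\qed

\subsection*{Proof of Corollary \ref{cor:match}}
The upper bounds follow from Theorem \ref{thm:upper}, since $1+3B\le5B$. The lower bound in \eqref{eq:match} is Theorem \ref{thm:lower} with all $r_i=1$. For \eqref{eq:match2}, let $r=\lfloor\log Q_f/\log\kappa^{-2}\rfloor\ge1$. Split $J$ into
\[
\nu=\lceil J/r\rceil\le1+\frac{2\log\kappa^{-2J}}{\log Q_f}
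\]
parts $r_i\le r$. Then $Q_f\kappa^{2r_i}\ge1$, and so $B(Q_f,\kappa^{r_i})\ge\frac12\kappa^{-2r_i}$. Theorem \ref{thm:lower} bounds the ratio in \eqref{eq:match2} from below by $c_0(c_0/2)^\nu\kappa^{-2J}$. This proves the claim for $C\ge2\log(2/c_0)$ and $c\le c_0^2/2$.\qed

\subsection*{Proof of Theorem \ref{thm:models}}
We use a standard logarithmic cutoff. Let $f_1,f_2$ be smooth functions with Hessians between $mI$ and $MI$ and with the same value and gradient at $0$. Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $\rho>0$ and $T\ge1$, put
\[
\omega(y)=\vartheta\big(T^{-1}\log(\|y\|/\rho)\big),\qquad\tilde f=\omega f_1+(1-\omega)f_2,
\]
with $\omega(0)=1$. The gradient and the Hessian of $\omega$ have norms $O(T^{-1}\|y\|^{-1})$ and $O(T^{-1}\|y\|^{-2})$. Also $|f_1-f_2|\le M\|y\|^2$ and $\|\nabla f_1-\nabla f_2\|\le M\|y\|$. Hence $\nabla^2\tilde f$ differs from $\omega\nabla^2f_1+(1-\omega)\nabla^2f_2$ by $O(M/T)$. For $T$ large, independently of $\rho$, we get $\frac m2I\preceq\nabla^2\tilde f\preceq2MI$. Moreover $\tilde f=f_1$ for $\|y\|\le\rho$, and $\tilde f=f_2$ for $\|y\|\ge\rho e^T$.

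Let $f$ be the function constructed for Theorem \ref{thm:lower}, and take $m=\mu/L$ and $M=2L$. Then $M/m=Q_f/4$, so the cutoff keeps the condition number at most $Q_f$. For $Q_g\le Q_f/4$, the symmetric matrix $A=m(G\Pi_J+I-\Pi_J)$ lies between $mI$ and $MI$.

(a) Take $f_1=f$ and $f_2(y)=\frac12\la y,Ay\ra$, with $\rho$ larger than the norm of every point of the run. Choose $v\perp V_1$ with $\|v\|>\rho e^T$, and use the objective $y\mapsto\tilde f(y-v)$. Its restriction to $V_J$ is $\frac m2\la x,Gx\ra$ plus a constant. This restriction has condition number $Q_g$ and produces the same search rays as $g$. By Lemma \ref{lem:direction}, the algorithm follows the run translated by $v$.

(b) The statement on $N$ is \eqref{eq:match} for $J=1$. The proof of Theorem \ref{thm:upper} uses $g$ only through Lemma \ref{lem:decrease}, so $g$ may change from step to step. The restricted Hessian of $f$ has condition number at most $Q_f$, which gives the upper bound on $N_{\rm alg}$.

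For the lower bound, construct $f$ with $Q_g=Q_f/4$. Center the cutoff at each point of the run, with $f_2=f$. Let $f_1$ be the quadratic with Hessian $A$ that has the value and gradient of $f$ at that point. Choose $\rho$ so small that the balls of radius $\rho e^T$ are disjoint and avoid the origin. The minimum of $f$ and its values and gradients along the run are unchanged. The restricted Hessian now equals $mG$ at every point of the run, so the algebraic model follows the run.\qed

\subsection*{Proof of Theorem \ref{thm:example}}
\emph{Coordinates.}
Let $H=\diag(w)$, and let $U_\ell$ be the span of $\mathbf 1_{S_\ell},\dots,\mathbf 1_{S_J}$. We have $HU_0=U_0$, $\Pi_\ell U_0=U_\ell$ and $U_J=V_J$. So all iterates lie in $U_0$, and a step on level $\ell$ moves along $U_\ell$. Choose an $H$-orthonormal basis $v_0,\dots,v_J$ of $U_0$ such that $v_\ell,\dots,v_J$ span $U_\ell$ for each $\ell$. For $y=\sum_j\xi_jv_j$ and $p=Hy$, put $r_\ell=(\sum_{j\ge\ell}\xi_j^2)^{1/2}$. Then $f(y)=r_0^2/2$.

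The numbers $r_\ell$ and $\|\Pi_\ell p\|$ are the maxima over $0\ne v\in U_\ell$ of $\la p,v\ra/\|v\|_H$ and $\la p,v\ra/\|v\|$, respectively. Hence
\begin{equation}\label{eq:equiv}
r_\ell\le\|\Pi_\ell p\|\le\sqrt Q\,r_\ell .
\end{equation}
A step on level $\ell$ leaves $\xi_0,\dots,\xi_{\ell-1}$ unchanged. As it decreases $f$, it does not increase $r_0,\dots,r_\ell$.

\emph{Coupling of adjacent levels.}
Let $\ell\le J-2$. Denote the normalized indicators of $S_j$ and $A_j$ by $s_j$ and $a_j$, so that $s_{j+1}=\frac12s_j+\frac{\sqrt3}2a_{j+1}$. The unit vector $h=\frac{\sqrt3}2s_\ell-\frac12a_{\ell+1}$ spans $U_\ell\cap U_{\ell+1}^\perp$. Write $\bar w(S)$ for the mean weight on $S$. At least three quarters of the pixels of $S_\ell$ carry the weight that is not used on $A_{\ell+1}$. Thus
\[
|\la Hh,s_{\ell+1}\ra|=\tfrac{\sqrt3}4\,|\bar w(S_\ell)-\bar w(A_{\ell+1})|\ge\tfrac{3\sqrt3}{16}(Q-1).
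\]
The vector $v_{\ell+1}$ is $H$-orthogonal to $U_{\ell+2}$. It therefore has the form $\beta s_{\ell+1}+\beta'a_{\ell+2}$ with $\beta\,\bar w(S_{\ell+1})+\sqrt3\,\beta'\,\bar w(A_{\ell+2})=0$. So $|\beta'|\le Q|\beta|$ and $1=\|v_{\ell+1}\|_H^2\le2Q^3\beta^2$. It follows that
\[
|\la Hh,v_{\ell+1}\ra|\ge\gamma:=\frac{3\sqrt3\,(Q-1)}{16\sqrt{2Q^3}}>0 .
\]

\emph{One step.}
Consider a step on level $\ell\le J-2$, and write $\Pi_\ell p/\|\Pi_\ell p\|_H=\sum_{j\ge\ell}c_jv_j$. Then $\sum_jc_j^2=1$. The new coordinates are $\xi_j^+=\xi_j-tc_j$ for $j\ge\ell$, where
\[
t=\sum_{j\ge\ell}\xi_jc_j=\frac{\|\Pi_\ell p\|^2}{\|\Pi_\ell p\|_H}\in\big[r_\ell/\sqrt Q,\ r_\ell\big].
\]
Put $\tau=\kappa\sqrt Q$. Since $\|\Pi_{\ell+1}p\|<\kappa\|\Pi_\ell p\|$, \eqref{eq:equiv} gives $r_{\ell+1}\le\tau r_\ell$. Splitting $\Pi_\ell p$ into a multiple of $h$ and $\Pi_{\ell+1}p$, we obtain, for $\kappa$ small in terms of $Q$,
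\[
|c_{\ell+1}|\ge\frac{\gamma\sqrt{1-\kappa^2}-\tau}{\sqrt Q}\ge\gamma':=\frac\gamma{2\sqrt Q}.
\]
Therefore
\[
|\xi_{\ell+1}^+|\ge\big(\gamma'/\sqrt Q-\tau\big)r_\ell,\qquad
|\xi_\ell^+|\ge\big(\sqrt{1-\tau^2}-\sqrt{1-\gamma'^2}\big)r_\ell .
\]
So there is $\theta\in(0,1)$, depending only on $Q$, such that for all sufficiently small $\kappa$ every step on a level $\ell\le J-2$ satisfies
\begin{equation}\label{eq:regenerate}
|\xi_\ell^+|\ge\theta r_\ell,\qquad|\xi_{\ell+1}^+|\ge\theta r_\ell .
\end{equation}

\emph{Counting steps.}
Let $b=\lfloor\log\tau/\log\theta\rfloor-1$, so that $\theta^{b+1}\ge\tau$, and take $\kappa$ small enough that $b\ge1$. Call an iterate \emph{$\ell$-open} if $\xi_0\ne0$ and $|\xi_j|\ge\tau r_{j-1}$ for $1\le j\le\ell$. By \eqref{eq:equiv}, the step from an $\ell$-open iterate is on a level at least $\ell$. A step on a level greater than $\ell$ keeps the iterate $\ell$-open.

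Call a step on level $\ell\le J-2$ \emph{good} if it produces an $\ell$-open iterate. Its \emph{block} consists of this step and the maximal sequence of consecutive steps on levels greater than $\ell$ that follows it. We claim that the block of a good step has at least $b^{J-2-\ell}$ steps.

This is clear for $\ell=J-2$, and we proceed by downward induction. Let $\ell<J-2$, and let $\rho$ be the value of $r_\ell$ before the good step. The iterates produced by the block are $\ell$-open and have $r_\ell\le\rho$. By \eqref{eq:regenerate}, after the good step and $i$ steps on level $\ell+1$ we have $|\xi_{\ell+1}|\ge\theta^{i+1}\rho$. As long as $i\le b$, the iterate is therefore $(\ell+1)$-open, and the block continues. So either the block is infinite, or it contains $b$ good steps on level $\ell+1$ together with their disjoint blocks. This proves the claim.

By \eqref{eq:regenerate}, every step on level $0$ is good. Hence at most $\lceil k/b^{J-2}\rceil$ of the first $k$ steps are on level $0$. Only these steps change $\xi_0$, and each retains at least the fraction $\theta$ of $|\xi_0|$. At $y_0$ we have $\xi_0^2/r_0^2=3Q/(1+3Q)\ge\frac34$. Thus
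\[
f(y_k)\ge\tfrac34\,\theta^{2\lceil k/b^{J-2}\rceil}f(y_0).
\]
It remains to choose $c_Q\le\frac34\theta^2$ and $\kappa_Q$ so small that the preceding conditions and $b\ge c_Q\log(1/\kappa)$ hold for all $\kappa\le\kappa_Q$.\qed

\end{document}
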